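\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{assumptionM}{Assumption M}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\Hess}{\nabla^2}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\jx}{\langle x\rangle}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\M}{\textbf{\textup{M}}}

\title{On the geometric convergence of MALA\\ for mixture distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Durmus and Moulines proved that the Metropolis Adjusted Langevin Algorithm (MALA) is geometrically ergodic for all small step sizes when the potential has a bounded Hessian and is strongly convex outside a ball. We ask whether this conclusion passes to finite mixtures of such targets, as it does for the unadjusted algorithm and for Random Walk Metropolis. It does if and only if the potential of the mixture has a Hessian of order $o(|x|^2)$. For a Gaussian mixture, this means exactly that one covariance matrix dominates all the others. Reducing the step size can be harmful: we give a mixture of two planar Gaussians with an explicit minimal step size for geometric ergodicity, and another one for which no step size works. Finally, we find the order of the spectral gap of every mixture of two Gaussians as the step size $\gamma$ tends to zero. It is $0$, $\exp(-\Theta(\gamma^{-2}))$ or $\Theta(\gamma)$, according to explicit conditions on the means and covariances.
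\end{abstract}

\section{Introduction}

We study the Metropolis Adjusted Langevin Algorithm (MALA) when the target density $\pi=\rme^{-U}$ on $\R^d$ is a finite mixture. The algorithm derives from the Langevin diffusion $\rmd\mathbf X_t=-\nabla U(\mathbf X_t)\rmd t+\sqrt2\,\rmd\mathbf B_t$. The Euler--Maruyama scheme of this diffusion with step size $\gamma>0$,
\begin{equation}\label{eq:ula}
Y_{k+1}=Y_k-\gamma\nabla U(Y_k)+\sqrt{2\gamma}\,Z_{k+1},
\end{equation}
where the $Z_k$ are independent standard Gaussian vectors, is the Unadjusted Langevin Algorithm (ULA). MALA submits each move \eqref{eq:ula} to a Metropolis--Hastings test, so that $\pi$ is exactly invariant \cite{RTa}.

Durmus and Moulines \cite{DM} obtained two results for potentials which have a bounded Hessian and are strongly convex outside a ball. First, MALA is geometrically ergodic for all $\gamma$ in some interval $(0,\Gamma]$. Second, if the third derivative is also bounded, the rate of convergence is linear in $\gamma$, as one expects from an approximation of the diffusion.

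These conditions allow several modes, but they are not preserved by the simplest operation that creates modes, which is to take a mixture. Where two components exchange dominance, $U$ can have a concave ridge, and for $d\ge2$ this ridge can extend to infinity. For the balanced mixture of $\mathrm N(\mu,\Id)$ and $\mathrm N(-\mu,\Id)$ with $|\mu|>1$, for instance, the Hessian has a negative eigenvalue on the whole hyperplane $\mu^\perp$. This leads to the following question.
\begin{quote}
\emph{If each component of a mixture satisfies the conditions of \cite{DM}, do the two conclusions of \cite{DM} hold for the mixture?}
\end{quote}
We give a necessary and sufficient condition for the first conclusion. For Gaussian mixtures it reduces to a comparison of the covariance matrices. For two Gaussian components we also give a necessary and sufficient condition for the spectral gap to be linear in $\gamma$. It is strictly stronger than the first one.

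Section~\ref{sec:main} contains the statements, and Section~\ref{sec:comparison} relates them to earlier work. The results at a fixed step size are proved in Section~\ref{sec:proofs}. The estimates which are uniform in $\gamma$ need further arguments, given in Section~\ref{sec:gap}. Three lemmas on the potential of a mixture are collected in the appendix.

\subsection*{Notation and convention}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\jx=1+|x|$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. For $V\ge1$ and a signed measure $\xi$, let $\|\xi\|_V=\sup_{|f|\le V}|\xi(f)|$. The case $V\equiv1$ is denoted by $\|\xi\|_{\mathrm{TV}}$. We set $V_\eta(x)=\exp(\eta|x|^2)$.

A Markov kernel $R$ with invariant law $\pi$ is \emph{geometrically ergodic} if there is $\rho<1$ such that $\|\delta_xR^k-\pi\|_{\mathrm{TV}}=O(\rho^k)$ for $\pi$-almost every $x$. It is \emph{$V$-uniformly geometrically ergodic} if there are $\rho<1$ and $C$ such that $\|\delta_xR^k-\pi\|_V\le C\rho^kV(x)$ for all $x$ and $k$. The letters $c,C$ denote positive constants which may change from line to line.

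\section{Main results}\label{sec:main}

Let $Q_\gamma$ be the kernel of \eqref{eq:ula} and $q_\gamma$ its transition density. The MALA kernel is
\[
R_\gamma(x,\rmd y)=\alpha_\gamma(x,y)q_\gamma(x,y)\,\rmd y+\{1-a_\gamma(x)\}\delta_x(\rmd y),
\]
where
\[
\alpha_\gamma(x,y)=1\wedge\frac{\pi(y)q_\gamma(y,x)}{\pi(x)q_\gamma(x,y)},\qquad
a_\gamma(x)=\int\alpha_\gamma(x,y)q_\gamma(x,y)\,\rmd y .
\]
It is reversible with respect to $\pi$. We impose the conditions of \cite[Theorem~1]{DM} on the components only, and we absorb the mixture weights into their potentials.

\begin{assumptionM}
$\pi=\sum_{i=1}^n\rme^{-U_i}$, where $U_1,\dots,U_n$ are of class $\mathrm C^2$. There exist $0<m\le L$ and $K\ge0$ such that, for each $i$, $\|\Hess U_i(x)\|\le L$ for all $x$, and $\Hess U_i(x)\succeq m\Id$ for $|x|\ge K$.
\end{assumptionM}

With $w_i=\rme^{-U_i}/\pi$, differentiation gives
\begin{equation}\label{eq:hess}
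\nabla U=\sum_iw_i\nabla U_i,\qquad
\Hess U=\sum_iw_i\Hess U_i-\sum_iw_i(\nabla U_i-\nabla U)^{\otimes2}.
\end{equation}
Thus $\Hess U\preceq L\Id$, but $\Hess U$ need not be bounded below. Define
\[
S(x)=\sum_iw_i(x)|\nabla U_i(x)-\nabla U(x)|^2,\qquad
\sigma=\limsup_{|x|\to\infty}\frac{S(x)^{1/2}}{|x|}.
\]
By \eqref{eq:hess}, $|S+\Delta U|\le dL$ and $\|\Hess U\|\le L+S$. Hence $\sigma$ depends only on $\pi$, and $\sigma=0$ if and only if $\|\Hess U(x)\|=o(|x|^2)$. For $\gamma\in(0,2/L)$, set
\[
\kappa_\gamma=\max(1-\gamma m,\gamma L-1)<1,\qquad \eta_\gamma=(1-\kappa_\gamma^2)/(4\gamma).
\]

\begin{theorem}\label{thm:general}
Assume \M{} and let $\gamma>0$.
\begin{enumerate}
\item[(a)] If $\gamma(2-\gamma L)m^2>72n\sigma$, then $R_\gamma$ is $V_\eta$-uniformly geometrically ergodic for every $\eta\in(0,\eta_\gamma)$.
\item[(b)] If $\gamma\le\sigma^2/(16n^2L^3)$, then $R_\gamma$ is not geometrically ergodic.
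\end{enumerate}
In particular, the following are equivalent:
\begin{enumerate}
\item[(i)] $R_\gamma$ is geometrically ergodic along a sequence of step sizes tending to $0$;
\item[(ii)] $R_\gamma$ is geometrically ergodic for every $\gamma\in(0,2/L)$;
\item[(iii)] $\|\Hess U(x)\|=o(|x|^2)$ as $|x|\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof} See Section~\ref{sec:proof1}. \end{proof}

We next turn to \emph{Gaussian mixtures}, that is, convex combinations with positive weights of laws $\mathrm N(\mu_i,\Sigma_i)$, $i=1,\dots,n$, with $\Sigma_i$ positive definite. They satisfy \M{} with $K=0$, where $m$ and $L$ are the extreme eigenvalues of the matrices $A_i=\Sigma_i^{-1}$.

\begin{theorem}\label{thm:gauss}
Let $\pi$ be a Gaussian mixture.
\begin{enumerate}
\item[(a)] If there is $i$ such that $\Sigma_i\succeq\Sigma_j$ for all $j$, then $\sigma=0$. Hence $R_\gamma$ is geometrically ergodic for every $\gamma\in(0,2/L)$.
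\item[(b)] Otherwise $\sigma>0$. For every sufficiently small $\gamma$, the kernel $R_\gamma$ is not geometrically ergodic, and there is $\nu<\infty$ such that
\[
\int\|\delta_xR_\gamma^k-\pi\|_{\mathrm{TV}}\,\pi(\rmd x)\ge k^{-\nu}\quad\text{for infinitely many }k.
\]
\end{enumerate}
\end{theorem}
\begin{proof} See Section~\ref{sec:proof2}. \end{proof}

The means and the weights play no role in this criterion. For $d,n\ge2$, case (b) is a non-empty open set of parameters. It occurs, for example, whenever the $\Sigma_i$ have the same determinant and are not all equal. The order $\preceq$ is preserved by linear changes of variables, so a constant preconditioner does not change the criterion.

When $\sigma$ is positive and small, both ranges in Theorem~\ref{thm:general} are non-empty, so geometric ergodicity is lost by \emph{decreasing} the step size. The next result locates this transition exactly in one family. It also shows that there may be no good step size at all.

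\begin{theorem}\label{thm:examples}
Let $d=2$.
\begin{enumerate}
\item[(a)] Let $\varepsilon\in(0,1)$ and let $\pi$ be the balanced mixture of the centred Gaussian laws with precision matrices $\operatorname{diag}(1-\varepsilon,1+\varepsilon)$ and $\operatorname{diag}(1+\varepsilon,1-\varepsilon)$. For $\gamma\in(0,1)$, the kernel $R_\gamma$ is geometrically ergodic if and only if
\[
\gamma\ge\gamma_\star=1-(1+\varepsilon^2)^{-1/2}.
\]
\item[(b)] Let $\pi$ be a mixture of $\mathrm N(0,\Id)$ and $\mathrm N(0,\operatorname{diag}(2,1/17))$. Then there is no $\gamma>0$ for which $R_\gamma$ is geometrically ergodic.
\end{enumerate}
\end{theorem}
\begin{proof} See Section~\ref{sec:proof3}. \end{proof}

In (a) we have $S(x)=4w_1w_2\varepsilon^2|x|^2$, so $\sigma=\varepsilon$, while $\gamma_\star\sim\varepsilon^2/2$ as $\varepsilon\to0$. The power of $\sigma$ in Theorem~\ref{thm:general}(b) is therefore optimal.

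It remains to see whether the rate is linear in $\gamma$. We measure it by the spectral gap $\Gap(R_\gamma)=1-\|R_\gamma\|_{\mathrm L^2_0(\pi)}$, where $\mathrm L_0^2(\pi)$ is the space of centred square integrable functions.

\begin{theorem}\label{thm:gap}
Let $\pi$ be a Gaussian mixture. In case (b) of Theorem~\ref{thm:gauss}, $\Gap(R_\gamma)=0$ for all small $\gamma$. If instead $\Sigma_1\succeq\Sigma_j$ for all $j$, there exist $c,C,\Gamma>0$ such that the following holds for $\gamma\in(0,\Gamma]$.
\begin{enumerate}
\item[(a)] $\exp(-C\gamma^{-2})\le\Gap(R_\gamma)\le C\gamma$.
\item[(b)] If $\Hess U$ is bounded, then $\Gap(R_\gamma)\ge c\gamma$. This is the case if each $\Sigma_1-\Sigma_j$ is zero or positive definite.
\item[(c)] Let $n=2$ and $\mathsf E=\ker(\Sigma_1-\Sigma_2)$. If $\mu_1-\mu_2\perp\mathsf E$ or $\Sigma_1\mathsf E=\mathsf E$, then $\Gap(R_\gamma)\ge c\gamma$. Otherwise $\Gap(R_\gamma)\le\exp(-c\gamma^{-2})$.
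\end{enumerate}
\end{theorem}
\begin{proof} See Section~\ref{sec:proof4}. \end{proof}

Mixtures of two Gaussians thus fall into exactly three classes, with gaps $0$, $\exp(-\Theta(\gamma^{-2}))$ and $\Theta(\gamma)$. An example in the middle class is
\[
\Sigma_1=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad
\Sigma_2=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad
\mu_1-\mu_2=\begin{pmatrix}0\\1\end{pmatrix}.
\]
Here MALA is geometrically ergodic for every small step size, but its rate is exponentially smaller than the one suggested by the diffusion.

One competition underlies all the proofs. Far from the origin a proposal has length of order $\gamma|x|$, and the convexity of the components adds a term of order $\gamma^2|x|^2$ to the logarithm of the acceptance ratio. A ridge across which the gradient jumps by $J$ subtracts a term which can be as large as $\gamma J|x|$. If $J$ is of order $|x|$, the ridge prevails when $\gamma$ is small. If $J$ is of order $|x|^{1/2}$, it can prevail only up to distances of order $\gamma^{-2}$.

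\subsection{Comparison with existing literature}\label{sec:comparison}

The closest result is the following one. It is still the criterion for MALA quoted in the recent paper \cite{Dob}.

\begin{theorem}[{\cite[Theorem~1]{DM}}]\label{thm:DM}
Assume \M{} with $n=1$ and $\nabla U(0)=0$. There is an explicit $\Gamma\in(0,\min\{m^3/(4L^4),1/d\}]$ such that $R_\gamma$ is $V_{m/16}$-uniformly geometrically ergodic for $\gamma\in(0,\Gamma]$.
\end{theorem}

For $n=1$ we have $\sigma=0$, and Theorem~\ref{thm:general} gives geometric ergodicity on all of $(0,2/L)$. The endpoint cannot be increased: for $U(x)=L|x|^2/2+\text{const}$ and $\gamma>2/L$, formula \eqref{eq:tau2} below gives $a_\gamma(x)\to0$ as $|x|\to\infty$. For $n\ge2$, Theorem~\ref{thm:general} covers potentials whose Hessian is unbounded below, and its condition is also necessary. Liu and Tong \cite{LT} prove a uniform lower bound on $a_\gamma$ and a gap of order $\gamma$ for strongly log-concave, possibly non-smooth, targets. Qin \cite{Qin} bounds the gap of MALA with a randomized step size, also under strong log-concavity. Their constants are explicit in the dimension, whereas those of Theorem~\ref{thm:gap} are not.

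The corresponding question for Random Walk Metropolis was answered by Jarner and Hansen \cite{JH}. Their sufficient condition for geometric ergodicity is stable under mixtures, and a mixture of two crossed Gaussians, as in Theorem~\ref{thm:examples}(a), is one of their examples. Their condition holds under \M{} by Lemma~\ref{lem:growth}. ULA is also geometrically ergodic under \M{} for all $\gamma<2/L$, with respect to its own invariant law, by \eqref{eq:QV} below. The failure that we find thus requires both the gradient and the Metropolis correction.

The negative results on MALA that we know of have other causes. These are a gradient that grows too fast \cite{RTa,BH}, a proposal that is not itself geometrically ergodic \cite{RTa,LZL}, or a step that is too large for the scale of the target \cite{LZ,PS}. We have not found an earlier example with a minimal step size. The states responsible for our negative results lie far in the tails of $\pi$, so these results do not exclude good bounds at a fixed precision, of the kind proved in \cite{BH,Dwi}. We do not determine the best exponent $\nu$ in Theorem~\ref{thm:gauss}, nor the exact order of the gap for all mixtures of three or more Gaussians.

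We borrow three arguments. The transfer of a drift condition from $Q_\gamma$ to $R_\gamma$ follows \cite{DRVZ,DM}. The proof of \eqref{eq:upper} perturbs the classical proof of co-coercivity \cite[Theorem~2.1.5]{Nes}. The derivation of a spectral gap from a drift condition and a local Poincar\'e inequality follows \cite{BBCG,TM}.

\section{Proof of the main results}\label{sec:proofs}

\subsection{Bounds on the acceptance ratio}

Given $\gamma>0$ and $x,z\in\R^d$, we always write
\[
y=x-\gamma\nabla U(x)+\sqrt{2\gamma}\,z,\qquad s=|x-y|,\qquad G=\nabla U(y)-\nabla U(x).
\]
Expectations are taken over a standard Gaussian $z$. We have $a_\gamma(x)=\E[1\wedge\rme^{-\tau}]$, where $\tau=\tau_\gamma(x,z)$ is given by
\begin{align}
\tau&=U(y)-U(x)+\tfrac12\bigl|z-\sqrt{\gamma/2}\,\{\nabla U(x)+\nabla U(y)\}\bigr|^2-\tfrac12|z|^2\label{eq:tau1}\\
&=U(y)-U(x)+\tfrac12\ps{x-y}{\nabla U(x)+\nabla U(y)}+\tfrac\gamma4\{|\nabla U(y)|^2-|\nabla U(x)|^2\}.\label{eq:tau2}
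\end{align}
For $v,v'\in\R^d$ let $D(v,v')=U(v)-U(v')-\ps{\nabla U(v')}{v-v'}$. Since $\Hess U\preceq L\Id$, we have $D(v,v')\le L|v-v'|^2/2$. Define also
\begin{gather*}
\psi(x)=\min_i|\nabla U(x)-\nabla U_i(x)|,\qquad \theta=\limsup_{|x|\to\infty}\psi(x)/|x|,\\
\Psi(r)=2n\Bigl\{K(m+L)+\sup_{|v|\le r}\psi(v)\Bigr\}.
\end{gather*}
Note that $\psi^2\le S$ and $\limsup_{r\to\infty}\Psi(r)/r\le2n\theta$. Lemma~\ref{lem:chain} shows that, on the ball of radius $r$, $U$ is smooth and strongly convex up to an error $\Psi(r)$ in the gradient. Lemma~\ref{lem:theta} shows that $\theta\le\sigma\le2n\theta$.

\begin{lemma}\label{lem:tau}
Assume \M. For all $\gamma>0$ and $x,z\in\R^d$,
\begin{align}
\tau&=-D(x,y)+\tfrac\gamma4|G|^2+\sqrt{\gamma/2}\,\ps zG\label{eq:identity}\\
&\ge\tfrac\gamma4|G|^2-\sqrt{\gamma/2}\,|z||G|-\tfrac L2s^2.\label{eq:lower}
\end{align}
If $\gamma<2/L$ and the points $x$, $y$, $x+G/L$ have norm at most $r$, then, with $\tilde m=(1-\gamma L/2)m$,
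\begin{equation}\label{eq:upper}
\tau\le-\tfrac{\tilde m}2s^2+2\Psi(r)s+\Psi(r)^2/L+\sqrt{\gamma/2}\,|z||G|.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:tau2}, $\tau+D(x,y)=\frac12\ps{y-x+\gamma\nabla U(x)}G+\frac\gamma4|G|^2$. This is \eqref{eq:identity}, and \eqref{eq:lower} follows.

Put $v=x+G/L$ and $\Psi=\Psi(r)$. Lemma~\ref{lem:chain} gives $D(v,y)\ge-\Psi|v-y|$, and therefore
\[
D(x,y)=D(v,y)-D(v,x)+\ps G{v-x}\ge\frac{|G|^2}{2L}-\Psi s-\frac{\Psi|G|}L .
\]
The same lemma gives $D(x,y)\ge ms^2/2-\Psi s$ and $|G|\le Ls+\Psi$. We average the two lower bounds on $D(x,y)$ with weights $\gamma L/2$ and $1-\gamma L/2$, and obtain
\[
D(x,y)\ge\tfrac\gamma4|G|^2+\tfrac{\tilde m}2s^2-\Psi s-\Psi(Ls+\Psi)/L .
\]
Inserting this in \eqref{eq:identity} gives \eqref{eq:upper}.
\end{proof}

\subsection{Foster--Lyapunov drift condition}

\begin{proposition}\label{prop:criterion}
Assume \M.
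\begin{enumerate}
\item[(a)] If $\gamma\in(0,2/L)$ and $\liminf_{|x|\to\infty}a_\gamma(x)>0$, then $R_\gamma$ is $V_\eta$-uniformly geometrically ergodic for every $\eta\in(0,\eta_\gamma)$.
\item[(b)] If $\gamma>0$ and $\inf_xa_\gamma(x)=0$, then $R_\gamma$ is not geometrically ergodic.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) A Gaussian integration and Lemma~\ref{lem:growth} give
\begin{equation}\label{eq:QV}
Q_\gamma V_\eta(x)\le(1-4\eta\gamma)^{-d/2}\exp\Bigl\{\frac{\eta(\kappa_\gamma|x|+\gamma c_0)^2}{1-4\eta\gamma}\Bigr\}.
\end{equation}
As $\kappa_\gamma^2<1-4\eta\gamma$, the ratio $Q_\gamma V_\eta/V_\eta$ is bounded and tends to $0$ at infinity. Moreover
\begin{equation}\label{eq:RV}
R_\gamma V_\eta\le Q_\gamma V_\eta+(1-a_\gamma)V_\eta .
\end{equation}
Hence $R_\gamma V_\eta\le\lambda V_\eta+b\mathbf 1_{\mathsf K}$ for some $\lambda<1$, $b<\infty$ and some closed ball $\mathsf K$. Since $\pi$ and $q_\gamma$ are positive and continuous, $R_\gamma$ is irreducible and aperiodic and $\mathsf K$ is small \cite[Theorem~2.2]{RTb}. For such a kernel, this drift condition implies $V_\eta$-uniform geometric ergodicity \cite[Theorem~15.0.1]{MT}.

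(b) The function $a_\gamma$ is continuous by dominated convergence. So the rejection probability $R_\gamma(x,\{x\})=1-a_\gamma(x)$ has $\pi$-essential supremum $1$. By \cite[Theorem~5.1]{RTb}, this excludes geometric ergodicity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{sec:proof1}

(a) The hypothesis implies $\gamma<2/L$, and it can be written $6n\sigma<\gamma m\tilde m/6$. Fix $z$ and let $|x|\to\infty$. By Lemma~\ref{lem:growth},
\[
|y|\le\kappa_\gamma|x|+O(1),\qquad |G|\le L(1+\kappa_\gamma)|x|+O(1),\qquad s\ge\gamma m|x|-O(1).
\]
Thus \eqref{eq:upper} applies with $r=3|x|$ when $|x|$ is large, and then $\Psi(r)\le\{6n\sigma+o(1)\}|x|\le\tilde ms/6$. Since $\tilde m\le L$,
\[
\tau\le\bigl(-\tfrac12+\tfrac13+\tfrac1{36}\bigr)\tilde ms^2+O(|x|)\longrightarrow-\infty .
\]
So $a_\gamma(x)\to1$, and Proposition~\ref{prop:criterion}(a) applies.

(b) By Lemma~\ref{lem:theta}, $0<\theta\le L$ and $\gamma\le\theta^2/(4L^3)$. We first show that a proposal rarely lands on a ridge. We have $\psi^2\le S\le dL-\Delta U$, and $\nabla U$ and $\Hess U$ grow at most polynomially. Gaussian integration by parts and Lemma~\ref{lem:growth} give
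\[
\E[\psi(y)^2]\le dL-\E[\Delta U(y)]=dL-(2\gamma)^{-1/2}\,\E\ps z{\nabla U(y)}=O(\jx).
\]
Hence $\psi(y)/|x|\to0$ in probability as $|x|\to\infty$.

Now let $x$ tend to infinity along a sequence on which $\psi(x)/|x|\to\theta$. Using an index $i$ which attains the minimum in $\psi(y)$, we get
\[
\psi(x)\le|\nabla U(x)-\nabla U_i(x)|\le|G|+\psi(y)+Ls .
\]
Therefore, with errors $o(1)$ that tend to $0$ in probability,
\[
s/|x|\le\gamma L+o(1),\qquad \theta-\gamma L^2-o(1)\le|G|/|x|\le C+o(1).
\]
Since $\gamma L^2\le\theta/4$ and $\gamma L^3\le\theta^2/4$, \eqref{eq:lower} yields
\[
\frac\tau{\gamma|x|^2}\ge\frac{9\theta^2}{64}-\frac{\theta^2}8-o(1)=\frac{\theta^2}{64}-o(1).
\]
So $a_\gamma(x)\to0$ along the sequence, and Proposition~\ref{prop:criterion}(b) applies.

Finally, (iii) means $\sigma=0$. Hence (iii) implies (ii) by (a), (ii) trivially implies (i), and (i) implies (iii) by (b). \qed

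\subsection{Proof of Theorem~\ref{thm:gauss}}\label{sec:proof2}

(a) We may assume $A_1\preceq A_j$ for all $j$. Then $h_j=U_j-U_1$ is a convex quadratic function, so $|\nabla h_j(x)|^2\le C\{h_j^+(x)+\jx\}$. Also $w_j\le\exp(-h_j^+)$. A variance is at most the second moment about any point, and thus
\begin{equation}\label{eq:Slinear}
S(x)\le\sum_jw_j(x)|\nabla h_j(x)|^2\le C\jx .
\end{equation}
Hence $\sigma=0$.

(b) Let $F_i(v)=\ps{A_iv}v/2$ and $F=\min_iF_i$. Then $r^{-2}U(r\,\cdot)\to F$ locally uniformly as $r\to\infty$. Say that $i$ is \emph{active} at $v$ if $F_i(v)=F(v)$.

\emph{Step 1: there is a unit vector $p$ with active indices $i,j$ such that $A_ip\ne A_jp$.}
Suppose not. Keep one copy of each matrix that is minimal for $\preceq$ among the $A_i$. This does not change $F$, and by hypothesis at least two matrices remain. Their pairwise differences are indefinite, so the kernels of these differences have codimension at least $2$. The complement of the union of these kernels is therefore connected and dense. At each of its points, exactly one of the remaining indices is active. This index is locally constant, hence constant. By density its matrix is smaller than all the others, a contradiction.

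\emph{Step 2: choice of the starting points.}
For a non-empty set $I\subset\{1,\dots,n\}$, let $\mathsf C_I$ be the convex hull of $\{A_ip:i\in I\}$, and let $g_I$ be its point of minimal norm. By Step~1 there is a vector $e$ such that the numbers $\ps{A_ip}e$, for $i$ active at $p$, have minimum $\ell_-$ and maximum $\ell_+>\ell_-$. Pick $\ell\in(\ell_-,\ell_+)$ different from all the numbers $\ps{g_I}e$. Since
\[
F(p+te)=F(p)+\min(\ell_-t,\ell_+t)+O(t^2),
\]
the function $t\mapsto F(p+te)-\ell t$ has a strict local maximum at $0$. So, for large $r$, the function $t\mapsto r^{-2}U(rp+rte)-\ell t$ has a critical point $t_r$, with $t_r\to0$. The points $x_r=r(p+t_re)$ satisfy $\ps{\nabla U(x_r)}e=\ell r$. From now on $r\to\infty$ along a sequence on which $\nabla U(x_r)/r$ has a limit $g$. Then $\ps ge=\ell$, so $g\ne g_I$ for every $I$. In particular
\[
\sigma\ge\theta\ge\min_i|g-A_ip|>0,
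\]
and Theorem~\ref{thm:general}(b) excludes geometric ergodicity for small $\gamma$.

\emph{Step 3: the acceptance probability is exponentially small near $x_r$.}
Let $I$ be the set of indices active at $\hat y=p-\gamma g$. Each function $\gamma\mapsto(F_i-F_j)(p-\gamma g)$ is a polynomial. If $\gamma$ is small enough, those with $i,j\in I$ must vanish identically, and so $\ps{A_ip-A_jp}g=0$ for $i,j\in I$. If $g$ belonged to $\mathsf C_I$, it would then equal $g_I$. Hence $\operatorname{dist}(g,\mathsf C_I)\ge c_1$, where $c_1>0$ does not depend on $\gamma$ because there are finitely many sets $I$.

Choose $\delta\in(0,\gamma]$ so small that no index outside $I$ is active on the closed ball with centre $\hat y$ and radius $2\sqrt\gamma\,\delta$. Let $|x-x_r|\le r^{-2}$ and $|z|\le\delta r$. As $\|\Hess U(x)\|\le C\jx^2$, we have $\nabla U(x)/r\to g$. So $y/r$ lies in that ball for large $r$, and $w_i(y)\to0$ for $i\notin I$, uniformly in $x$ and $z$. With $C$ independent of $\gamma$, it follows that for large $r$
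\[
s\le C\gamma r,\qquad \operatorname{dist}(\nabla U(y)/r,\mathsf C_I)\le C\gamma,\qquad (c_1-C\gamma)r\le|G|\le Cr .
\]
For small $\gamma$, \eqref{eq:lower} now gives $\tau\ge(c_1^2\gamma/16-C\gamma^{3/2})r^2\ge c_1^2\gamma r^2/32$. Adding the probability of $\{|z|>\delta r\}$, we find $c_2>0$, depending on $\gamma$, such that $a_\gamma(x)\le\rme^{-c_2r^2}$ whenever $|x-x_r|\le r^{-2}$ and $r$ is large.

This set of points $x$ has $\pi$-measure at least $\rme^{-Lr^2}$ for large $r$. A chain started there does not move during $k=\lfloor\rme^{c_2r^2}/2\rfloor$ steps with probability at least $1/2$. Since $\pi$ has no atoms, the claim holds for any $\nu>L/c_2$. \qed

\subsection{Proof of Theorem~\ref{thm:examples}}\label{sec:proof3}

(a) Let $J=\operatorname{diag}(1,-1)$, $h(x)=\varepsilon\ps{Jx}x/2$, $t=\tanh h(x)$, $t'=\tanh h(y)$ and $u=1-\gamma$. Up to an additive constant $U(x)=|x|^2/2-\log\cosh h(x)$, so
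\[
\nabla U(x)=x-\varepsilon tJx,\qquad|\nabla U(x)|^2=(1+\varepsilon^2t^2)|x|^2-4th(x).
\]
The function $a\mapsto a\tanh a-\log\cosh a$ is bounded. Hence \eqref{eq:tau2} becomes
\begin{equation}\label{eq:cross}
\tau=\tfrac\varepsilon2(t-t')\ps{Jx}y+\tfrac\gamma4\{|\nabla U(y)|^2-|\nabla U(x)|^2\}+O(1).
\end{equation}
Write $y=y_0+\zeta$, with $y_0=ux+\gamma\varepsilon tJx$ and $\zeta=\sqrt{2\gamma}\,z$. Consider the convex polynomial
\[
\Lambda(t)=(1+\varepsilon^2)u^2-1-2\varepsilon^2(1+2u\gamma)t+\varepsilon^2\{1+(1+\varepsilon^2)\gamma^2\}t^2 .
\]
We have $\Lambda(1)=(1+\varepsilon^2)(u^2+\gamma^2\varepsilon^2-1)-4u\gamma\varepsilon^2<0$. Moreover $\Lambda(0)\le0$ if and only if $\gamma\ge\gamma_\star$.

Let $\gamma<\gamma_\star$, and let $x$ tend to infinity along the diagonal. Then $t=0$ and $h(y)=\varepsilon u\ps{Jx}\zeta+O(1)$, so $|t'|\to1$ for almost every $z$. By \eqref{eq:cross}, $\tau/|x|^2\to\gamma\Lambda(0)/4>0$. Thus $a_\gamma(x)\to0$, and $R_\gamma$ is not geometrically ergodic.

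Let $\gamma\in[\gamma_\star,1)$. Then $\gamma<2/L$, $\Lambda(0)\le0$, and $\Lambda<0$ on $(0,1]$. By Proposition~\ref{prop:criterion}(a), it suffices to prove $\liminf a_\gamma(x)\ge1/4$ along any sequence tending to infinity. Exchanging the coordinates and extracting a subsequence, we may assume that $t\ge0$, $t\to t_\infty\in[0,1]$ and $x/|x|\to p$.

Suppose that $t_\infty=1$, and put $A=\Id-\varepsilon J$. Then $|p_1|\ge|p_2|$ and
\[
y/|x|\longrightarrow(\Id-\gamma A)p=\bigl((u+\gamma\varepsilon)p_1,(u-\gamma\varepsilon)p_2\bigr).
\]
The function $h$ is positive at this point, so $t'\to1$. By \eqref{eq:cross}, $\tau/|x|^2$ tends to $\frac\gamma4\{|(\Id-\gamma A)Ap|^2-|Ap|^2\}<0$. Hence $a_\gamma(x)\to1$.

Suppose that $t_\infty<1$. Then $h(x)=O(1)$, so $p\perp Jp$ and, up to terms $O(1)$,
\[
|y_0|^2=(u^2+\gamma^2\varepsilon^2t^2)|x|^2,\qquad\ps{Jx}{y_0}=\gamma\varepsilon t|x|^2,\qquad h(y_0)=u\gamma\varepsilon^2t|x|^2 .
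\]
Fix $z$ in the quadrant $\{\ps{Jp}z>0,\ \ps pz<0\}$, which has probability $1/4$. Whether $t_\infty$ is positive or zero, we eventually have $h(y)=h(y_0)+\varepsilon\ps{Jy_0}\zeta+O(1)\ge c|x|$. So $1-t'$ is exponentially small, and we may replace $t'$ by $1$ in \eqref{eq:cross}. This gives
\[
\tau=\tfrac\gamma4\Lambda(t)|x|^2+\bigl\langle-\tfrac\varepsilon2(1-t)Jx+\tfrac\gamma2(1+\varepsilon^2)y_0-\gamma\varepsilon Jy_0,\ \zeta\bigr\rangle+O(1).
\]
If $t_\infty>0$, the first term dominates and $\tau\to-\infty$. If $t_\infty=0$, the first term is non-positive, and the second one divided by $|x|$ tends to
\[
-\varepsilon(\tfrac12+\gamma u)\ps{Jp}\zeta+\tfrac{\gamma u}2(1+\varepsilon^2)\ps p\zeta<0 .
\]
Again $\tau\to-\infty$. Therefore $\liminf a_\gamma(x)\ge1/4$.

(b) The precision matrices are $\Id$ and $\Id+B$, with $B=\operatorname{diag}(-1/2,16)$. The unit vector $p=(\sqrt{32},1)/\sqrt{33}$ satisfies $\ps{Bp}p=0$ and $|Bp|^2=8$. Fix $w\in(0,1)$. For large $r$, the intermediate value theorem gives $x=rp+tBp$ with $|t|\le1$ and $w_2(x)=w$. For fixed $z$ and $r\to\infty$,
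\[
\nabla U(x)/r\to p+wBp,\qquad y/r\to\hat y=(1-\gamma)p-\gamma wBp .
\]
Let $F$ be as in Section~\ref{sec:proof2}, so that $F(p)=1/2$.

If $\gamma>1/2$, choose $w$ with $\gamma w>1/2$. Then $F(\hat y)\ge|\hat y|^2/4\ge2\gamma^2w^2>F(p)$, and $\tau\to+\infty$ by \eqref{eq:tau1}.

If $\gamma\le1/2$, then $\ps{B\hat y}{\hat y}=-16\gamma(1-\gamma)w+O(w^2)$ is negative for small $w$. So $w_2(y)\to1$, and by \eqref{eq:tau1}
\[
\tau/r^2\longrightarrow F(\hat y)-F(p)+\tfrac\gamma4|p+wBp+(\Id+B)\hat y|^2 .
\]
As $w\to0$, this limit tends to $\frac\gamma4\{9(1-\gamma)^2-1\}>0$. Hence $\tau\to+\infty$ if $w$ is small enough.

In both cases $\inf_x a_\gamma(x)=0$, and Proposition~\ref{prop:criterion}(b) applies. \qed

\section{Dependence on the step size}\label{sec:gap}

In this section the constants $c,C$ do not depend on $\gamma$, and all statements are for $\gamma$ small enough. We set $a_\gamma^\star=\inf_xa_\gamma(x)$. By \eqref{eq:Slinear}, the condition $S(x)\le C\jx$ used below holds for Gaussian mixtures with a dominating covariance matrix.

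\subsection{Bounds on the acceptance ratio}

\begin{lemma}\label{lem:uniform}
Assume \M{} and $S(x)\le C\jx$. For all $x,z\in\R^d$,
\begin{gather}
|G|\le2Ls+C\jx^{1/2},\label{eq:G}\\
\tau\le-c\gamma^2|x|^2+C\bigl\{\gamma\jx^{3/2}+(\gamma\jx)^{1/2}|z|+\gamma|z|^2\bigr\}.\label{eq:uniform}
\end{gather}
Consequently $a_\gamma(x)\ge c\exp(-C\gamma|x|^{3/2})$ and $a^\star_\gamma\ge\exp(-C\gamma^{-2})$.
\end{lemma}

\begin{proof}
Since $\psi^2\le S$, we have $\Psi(|x|+s)\le C(\jx+s)^{1/2}\le C\jx^{1/2}+ms/4$. Lemma~\ref{lem:chain} gives \eqref{eq:G} and $D(x,y)\ge ms^2/4-C\jx^{1/2}s$. By \eqref{eq:identity} and Young's inequality,
\[
\tau\le-ms^2/8+C\bigl\{\jx^{1/2}s+\gamma\jx+(\gamma\jx)^{1/2}|z|+\gamma|z|^2\bigr\}.
\]
This implies \eqref{eq:uniform}, because Lemma~\ref{lem:growth} gives
\begin{equation}\label{eq:s}
\gamma m|x|-\gamma c_0-\sqrt{2\gamma}\,|z|\le s\le C\gamma\jx+\sqrt{2\gamma}\,|z| .
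\end{equation}
For $|z|\le1$ we deduce $\tau\le C+C\gamma|x|^{3/2}-c\gamma^2|x|^2\le C\gamma^{-2}$. The bounds on $a_\gamma$ follow.
\end{proof}

\subsection{Lyapunov drift condition}

\begin{lemma}\label{lem:drift}
Assume \M{} and $S(x)\le C\jx$, and let $V=V_{m/16}$. There is $K_1$, independent of $\gamma$, such that
\[
R_\gamma V(x)/V(x)\le1-c\min(\gamma,a^\star_\gamma)+C\gamma\mathbf 1_{\{|x|\le K_1\}} .
\]
\end{lemma}

\begin{proof}
Put $\xi=\sqrt\gamma\,|x|$. By convexity, $\{(1-\gamma m)|x|+\gamma c_0\}^2\le(1-\gamma m)|x|^2+\gamma c_0^2/m$. So \eqref{eq:QV} gives $Q_\gamma V/V\le\exp(-c\xi^2+C\gamma)$. Together with Lemma~\ref{lem:uniform}, this provides $K_0\ge1$ and $c_1,c_2>0$ such that
\[
Q_\gamma V(x)/V(x)\le\rme^{-2c_1\xi^2},\qquad a_\gamma(x)\ge c_2\rme^{-c_1\xi^2}\qquad\text{for }|x|\ge K_0 .
\]
Fix $\xi_0>0$ with $\rme^{-c_1\xi_0^2}\le c_2/2$. If $|x|\ge K_0$ and $\xi\ge\xi_0$, then \eqref{eq:RV} yields $R_\gamma V/V\le1-a_\gamma(x)/2$.

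In the other cases we use $1-\alpha_\gamma(x,y)\le\tau^+$ and $1-V(y)/V(x)\le C|x|s$, which give
\begin{equation}\label{eq:RV2}
R_\gamma V(x)/V(x)\le Q_\gamma V(x)/V(x)+C\,\E[\tau^+|x|s].
\end{equation}
Let $|x|\ge K_0$ and $\xi\le\xi_0$. By \eqref{eq:uniform} and \eqref{eq:s}, $\tau^+\le C\xi|x|^{-1/2}(1+|z|^2)$ and $|x|s\le C\xi(1+|z|)$. So the right-hand side of \eqref{eq:RV2} is at most $1-c\xi^2+C\xi^2|x|^{-1/2}$. This is at most $1-c\gamma/2$ for $|x|\ge K_1$, if $K_1\ge K_0$ is large enough.

Finally, for $|x|\le K_1$, both $\tau^+$ and $s$ are at most $C\sqrt\gamma\,(1+|z|^2)$. The right-hand side of \eqref{eq:RV2} is then at most $1+C\gamma$.
\end{proof}

\subsection{Local Poincar\'e inequality and spectral gap}

\begin{lemma}\label{lem:gap}
Assume \M. Then $\Gap(R_\gamma)\le\min(C\gamma,a_\gamma^\star)$. If moreover $S(x)\le C\jx$, then $\Gap(R_\gamma)\ge c\min(\gamma,a^\star_\gamma)$.
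\end{lemma}

\begin{proof}
For $f\in\mathrm L^2(\pi)$, let
\[
\mathcal E_\pm(f)=\pi(f^2)\pm\pi(fR_\gamma f)=\frac12\iint\{f(x)\pm f(y)\}^2\,\pi(\rmd x)R_\gamma(x,\rmd y).
\]
The gap is the infimum of $\min\{\mathcal E_+(f),\mathcal E_-(f)\}$ over centred $f$ with $\pi(f^2)=1$. Testing $\mathcal E_-$ on a linear function gives $\Gap(R_\gamma)\le C\gamma$, by \eqref{eq:s}. Testing it on the indicator of a ball $\mathsf B$ gives $\Gap(R_\gamma)\le\pi(a_\gamma\mathbf 1_{\mathsf B})/\{\pi(\mathsf B)\pi(\mathsf B^c)\}$. Shrinking $\mathsf B$ to a point $x$, we get $\Gap(R_\gamma)\le a_\gamma(x)$.

For the lower bound, note that $2|f(x)f(y)|\le f(x)^2V(y)/V(x)+f(y)^2V(x)/V(y)$. By reversibility, $|\pi(fR_\gamma f)|\le\pi(f^2R_\gamma V/V)$. With $\mathsf K=[-K_1,K_1]^d$, Lemma~\ref{lem:drift} therefore gives, for all $f\in\mathrm L^2(\pi)$,
\begin{equation}\label{eq:lyapP}
c\min(\gamma,a_\gamma^\star)\,\pi(f^2)\le\mathcal E_\pm(f)+C\gamma\int_{\mathsf K}f^2\,\rmd x .
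\end{equation}
Cut $\mathsf K$ into $N^d$ equal cubes, where $N=\lceil2K_1/\sqrt\gamma\rceil$. Write $\mathsf I\sim\mathsf J$ if the cubes $\mathsf I$ and $\mathsf J$ coincide or share a face. For $x\in\mathsf I$ and $y\in\mathsf J\sim\mathsf I$, the corresponding $z$ is bounded, so $\tau\le C$ by \eqref{eq:uniform}. Hence
\[
\mathcal E_\pm(f)\ge cN^d\sum_{\mathsf I\sim\mathsf J}\int_{\mathsf I}\int_{\mathsf J}\{f(x)\pm f(y)\}^2\,\rmd y\,\rmd x .
\]
The terms $\mathsf I=\mathsf J$ show that $\int_{\mathsf K}f^2\,\rmd x\le C\mathcal E_+(f)$. Let $f_{\mathsf I}$ and $f_{\mathsf K}$ denote Lebesgue averages. The same display gives
\[
\sum_{\mathsf I}\int_{\mathsf I}(f-f_{\mathsf I})^2\,\rmd x+N^{-d}\sum_{\mathsf I\sim\mathsf J}(f_{\mathsf I}-f_{\mathsf J})^2\le C\mathcal E_-(f).
\]
The Poincar\'e inequality on the grid $\{1,\dots,N\}^d$ states that $\sum_{\mathsf I}(f_{\mathsf I}-f_{\mathsf K})^2\le CN^2\sum_{\mathsf I\sim\mathsf J}(f_{\mathsf I}-f_{\mathsf J})^2$. Thus $\gamma\int_{\mathsf K}(f-f_{\mathsf K})^2\,\rmd x\le C\mathcal E_-(f)$. To conclude, apply \eqref{eq:lyapP} to $f$ with the sign $+$, and to $f-f_{\mathsf K}$ with the sign $-$.
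\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}\label{sec:proof4}

If $\sigma>0$, the proof of Theorem~\ref{thm:general}(b) shows that $a^\star_\gamma=0$, so the gap vanishes by Lemma~\ref{lem:gap}. Assume now that $\Sigma_1\succeq\Sigma_j$ for all $j$. Statement (a) follows from Lemmas~\ref{lem:uniform} and~\ref{lem:gap}.

To obtain $\Gap(R_\gamma)\ge c\gamma$, it suffices to show that
\begin{equation}\label{eq:goal}
D(x,y)\ge ms^2/2-C(1+s)\qquad\text{for all $x$ and all }|z|\le1 .
\end{equation}
Indeed, for $|z|\le1$, \eqref{eq:s} gives $\gamma\jx\le C(1+s)$. Then \eqref{eq:identity}, \eqref{eq:G} and \eqref{eq:goal} yield
\[
\tau\le-D(x,y)+\tfrac\gamma2|G|^2+\tfrac12\le-ms^2/4+C(1+s)\le C .
\]
So $a_\gamma^\star\ge c$, and Lemma~\ref{lem:gap} applies.

(b) If $\Hess U$ is bounded, so are $S$ and $\Psi$, and \eqref{eq:goal} follows from Lemma~\ref{lem:chain}. If each $\Sigma_1-\Sigma_j$ is zero or positive definite, then each term of the sum in \eqref{eq:Slinear} is bounded, and hence $\Hess U$ is bounded.

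(c) After a translation, $\mu_1=0$. Put $A=A_1$, $B=A_2-A_1\succeq0$, $\mathsf N=\ker B$, $\beta=A_2\mu_2$ and
\[
h(x)=U_2(x)-U_1(x)=\tfrac12\ps{Bx}x-\ps\beta x+\text{const}.
\]
Then
\[
\nabla U(x)=Ax+w_2(x)\nabla h(x),\qquad \Hess U=A+w_2B-w_1w_2(\nabla h)^{\otimes2},\qquad w_1w_2\le\rme^{-|h|}.
\]
We have $\mathsf E=A\mathsf N=A_2\mathsf N$. So $\mu_2\perp\mathsf E$ means $\beta\perp\mathsf N$, and $\Sigma_1\mathsf E=\mathsf E$ means $A\mathsf N=\mathsf N$.

\emph{Case 1: $\beta\perp\mathsf N$.} Then $\beta$ is in the range of $B$, and completing the square gives $|\nabla h|^2\le C(1+|h|)$. So $\Hess U$ is bounded, and (b) applies.

\emph{Case 2: $A\mathsf N=\mathsf N$.} The orthogonal projection $P$ onto $\mathsf N^\perp$ commutes with $A$, so $|P\nabla U(x)|\le C(1+|Px|)$. Let $|z|\le1$. For $t\in[0,1]$, set $x_t=y+t(x-y)$ and $u(t)=h(x_t)$. We have $|P(x-y)|\le C(\gamma|Px|+\sqrt\gamma)$ and $|Px|\le|Px_t|+|P(x-y)|$. For small $\gamma$ this gives $|P(x-y)|\le C(\gamma|Px_t|+\sqrt\gamma)$. Moreover $|Px_t|^2\le C\ps{Bx_t}{x_t}\le C(|u(t)|+\jx+s)$. Therefore
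\[
|u'(t)|=|\ps{Bx_t}{P(x-y)}-\ps\beta{x-y}|\le C(1+\gamma|Px_t|^2+s)\le C(1+s+|u(t)|).
\]
The function $u$ is convex, so it has at most two intervals of monotonicity. By Taylor's formula and a change of variables on each of them,
\[
D(x,y)\ge\frac m2s^2-\int_0^1\rme^{-|u(t)|}u'(t)^2\,\rmd t\ge\frac m2s^2-C\int_\R\rme^{-|u|}(1+s+|u|)\,\rmd u .
\]
This is \eqref{eq:goal}.

\emph{Case 3: $\beta\not\perp\mathsf N$ and $A\mathsf N\ne\mathsf N$.} The set $\{e\in\mathsf N:\ps\beta e>0\}$ is a non-empty open subset of $\mathsf N$, and $\{e\in\mathsf N:BAe=0\}$ is a proper subspace of $\mathsf N$. So there is $e_0\in\mathsf N$ with $\ps\beta{e_0}>0$ and $BAe_0\ne0$. Let $v_0$ be the positive multiple of $Ae_0$ such that $\ps{Bv_0}{v_0}=2\ps\beta{e_0}$. For $\delta\in(0,1)$, put
\[
e=\delta^2e_0,\qquad v=\delta(1-\delta^2)v_0,\qquad H(\cdot)=\tfrac12\ps{B\,\cdot}{\cdot}-\ps\beta e .
\]
Then $H(v)=-\delta^4(2-\delta^2)\ps\beta{e_0}<0$, and
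\[
c_\star:=H(v+Ae)-\tfrac12\ps{A_2Ae}{Ae}=\delta^3\ps{Bv_0}{Ae_0}+O(\delta^4).
\]
Since $\ps{Bv_0}{Ae_0}>0$, we can fix $\delta$ such that $c_\star>0$.

Take $x=\gamma^{-2}e+\gamma^{-1}(v+Ae)$ and let $\gamma\to0$. As $Be=0$, we have $\gamma\nabla U(x)=\gamma^{-1}Ae+O(1)$. Hence, uniformly over $|z|^2\le c_\star\gamma^{-2}$,
\[
y=\gamma^{-2}e+\gamma^{-1}v+O(\gamma^{-1/2}),\qquad\gamma^2h(x)\to H(v+Ae),\qquad\gamma^2h(y)\to H(v)<0 .
\]
The last limit shows that $U(y)-U_2(y)$ and $\nabla U(y)-\nabla U_2(y)$ are exponentially small in $\gamma^{-2}$. Since $U(x)\le U_1(x)=U_2(x)-h(x)$, we obtain
\[
D(x,y)\le-h(x)+\tfrac12\ps{A_2(x-y)}{x-y}+o(1)=-\{c_\star+o(1)\}\gamma^{-2}.
\]
Completing the square in \eqref{eq:identity} gives $\tau\ge-D(x,y)-|z|^2/2\ge c_\star\gamma^{-2}/4$. Thus
\[
a_\gamma(x)\le\mathbb P(|z|^2>c_\star\gamma^{-2})+\exp(-c_\star\gamma^{-2}/4)\le\exp(-c\gamma^{-2}),
\]
and Lemma~\ref{lem:gap} completes the proof. \qed

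\appendix
\section{Technical results}

\begin{lemma}\label{lem:growth}
Assume \M{} and let $c_0=\max_i|\nabla U_i(0)|+K(m+L)$. For each $x$ there is a symmetric matrix $H$ such that $m\Id\preceq H\preceq L\Id$ and $|\nabla U(x)-Hx|\le c_0$. In particular $m|x|-c_0\le|\nabla U(x)|\le L|x|+c_0$, and $|x-\gamma\nabla U(x)|\le\kappa_\gamma|x|+\gamma c_0$ for $\gamma\in(0,2/L)$.
\end{lemma}

\begin{proof}
In the formula $\nabla U_i(x)=\nabla U_i(0)+\int_0^1\Hess U_i(tx)x\,\rmd t$, replace the Hessian by $m\Id$ whenever $t|x|<K$. This changes the integral by at most $K(m+L)$, which proves the first claim for $U_i$. It remains to average over $i$ with the weights $w_i(x)$.
\end{proof}

\begin{lemma}\label{lem:chain}
Assume \M. For all $x,y\in\R^d$ of norm at most $r$,
\[
|\nabla U(x)-\nabla U(y)|\le L|x-y|+\Psi(r),\qquad D(x,y)\ge\tfrac m2|x-y|^2-\Psi(r)|x-y| .
\]
\end{lemma}

\begin{proof}
Let $x\ne y$, and put $x_t=y+t(x-y)$, $e=(x-y)/|x-y|$ and $\bar\psi=\sup_{|v|\le r}\psi(v)$. The closed sets
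\[
\mathsf T_i=\{t\in[0,1]:|\nabla U(x_t)-\nabla U_i(x_t)|\le\bar\psi\}
\]
cover $[0,1]$. Set $t_0=0$. If $t_{j-1}<1$, some $\mathsf T_i$ contains a sequence decreasing strictly to $t_{j-1}$, and hence contains $t_{j-1}$. Call its index $i_j$, and set $t_j=\max\mathsf T_{i_j}>t_{j-1}$. No index is used twice, so we reach $t_k=1$ with $k\le n$.

Between $x_{t_{j-1}}$ and $x_{t_j}$, the increments of $\nabla U$ and of $\nabla U_{i_j}$ differ by at most $2\bar\psi$. The increment of $\nabla U_{i_j}$ has norm at most $L(t_j-t_{j-1})|x-y|$. Its inner product with $e$ is at least $m(t_j-t_{j-1})|x-y|-2K(m+L)$, because a segment meets the ball of radius $K$ in a set of length at most $2K$. Summing over $j$ gives the first inequality, and also
\[
\ps{\nabla U(x)-\nabla U(y)}e\ge m|x-y|-\Psi(r).
\]
The second inequality follows by applying this bound to the pairs $(x_t,y)$ and integrating in $t$.
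\end{proof}

\begin{lemma}\label{lem:theta}
Assume \M. Then $\theta\le\sigma\le\min(L,2n\theta)$.
\end{lemma}

\begin{proof}
We have $\psi^2\le S\le\sum_iw_i|\nabla U_i|^2\le(L|x|+c_0)^2$, so $\theta\le\sigma\le L$. Let $|e|=1$. Using Lemma~\ref{lem:chain}, then $U\le U_i$ and $U_i=U-\log w_i$, we get
\[
\ps{\nabla U(x)}e-\Psi(|x|+1)\le U(x+e)-U(x)\le\ps{\nabla U_i(x)}e+L/2-\log w_i(x).
\]
Hence $|\nabla U(x)-\nabla U_i(x)|\le\Psi(|x|+1)+L/2-\log w_i(x)$. Since $w\log^2w\le1$ on $(0,1]$, Minkowski's inequality gives $S(x)^{1/2}\le\Psi(|x|+1)+L/2+\sqrt n$. Dividing by $|x|$ and letting $|x|\to\infty$ yields $\sigma\le2n\theta$.
\end{proof}

\end{document}
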